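# A Constant Number of Expert Opinions per Item: Approximate Sorting with Naïve and Expert Workers

Claude

*Autonomous unpublished manuscript*

*Πάντες μὲν γὰρ ἔχουσι συνελθόντες ἱκανὴν αἴσθησιν, καὶ μιγνύμενοι τοῖς βελτίοσι τὰς πόλεις ὠφελοῦσιν.*

*When they all come together they have discernment enough, and mixed with their betters they benefit their cities.* [Aristotle, "Politics," III.11]

## ABSTRACT

In the threshold model of crowdsourcing, a worker compares two elements correctly if their values differ by more than her threshold, and may answer arbitrarily otherwise. Anagnostopoulos et al. combined cheap *naïve* workers, with threshold $\delta_{\rm n}$, and expensive *experts*, with threshold $\delta_{\rm e}$, to find the maximum. Their algorithm saves expert work when few elements are close to the maximum.

We ask how much expert work is needed to *sort an arbitrary input* with a given error. We consider fixed thresholds $0<\delta_{\rm e}<\delta_{\rm n}$, deterministic algorithms and, at first, free naïve comparisons. We show that $32n$ expert comparisons suffice for error $\delta_{\rm n}+2\delta_{\rm e}$. Naïve workers alone cannot guarantee any error below $2\delta_{\rm n}$, and experts alone need $n^{1+\Omega(1)}$ comparisons. We prove that $\min\{\delta_{\rm n}+2\delta_{\rm e},2\delta_{\rm n}\}$ is exactly the least error attainable with $O(n)$ expert comparisons.

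A second transition occurs at error $\delta_{\rm n}+\delta_{\rm e}$. There one batch of $O(n\log n)$ expert comparisons suffices, whereas for any smaller error the crowd saves only a constant factor. Between the two transitions we prove an inverse-Ackermann lower bound and, for large $\delta_{\rm n}/\delta_{\rm e}$, an upper bound at another level of the same hierarchy. Finally, if the workers' answers are fixed in advance, a randomized algorithm attains error $\delta_{\rm n}+4\delta_{\rm e}$ with an expected $O(n\log n)$ naïve and $O(n)$ expert comparisons.

**Categories and Subject Descriptors.** F.2.2 [Nonnumerical Algorithms and Problems]: Sorting and searching

**Keywords.** Crowdsourcing; experts; imprecise comparisons; sorting; tournaments

## 1. INTRODUCTION

Many queries sent to a crowdsourcing platform ask people to order items by a quality that a machine cannot measure. For some of these queries, adding workers does not help. Anagnostopoulos et al. [5] found that when two cars have similar prices, majority voting on which one is more expensive stalls well short of certainty. They modeled this barrier with two classes of workers, naïve workers and experts, each unreliable below its own threshold. Since experts are scarce, the main question in their model is how much of the experts' work the crowd can take over.

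For max-finding, their answer depends on the number $u$ of elements that naïve workers cannot tell from the maximum. Given a bound on $u$, the crowd reduces the input to $O(u)$ candidates, and the experts choose among them. On an input with many similar elements, this filter removes almost nothing.

Suppose now that we must rank a large collection of photographs, and that we know nothing about how their qualities are spread. The crowd never misjudges a pair that is more than $\delta_{\rm n}$ apart. However, its answers contain cycles, and a ranking built from them may misplace a pair that is $2\delta_{\rm n}$ apart, even if we ask about every pair [3]. Thus half of the crowd's resolution is lost in turning its answers into a ranking. To do better we need a professional photographer. Must she sort the whole collection herself?

We show that, to recover the lost resolution up to twice her own threshold, she needs to answer only a constant number of questions per photograph on average. The reason is that the crowd's mistakes carry information. Where its answers are consistent, they order the elements for us. Where they contradict each other or the expert, they prove that some elements are close in value, and such elements need no further sorting.

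### 1.1 Contributions and Roadmap

The table summarizes our main theorem. It concerns deterministic algorithms, fixed thresholds $0<\delta_{\rm e}<\delta_{\rm n}$, no errors above the thresholds, and free naïve comparisons. Here $k=\lfloor\Delta/\delta_{\rm e}\rfloor$, and $\alpha_r$ is the inverse of level $r$ of the Ackermann hierarchy.

| Target error $\Delta$ | Expert comparisons |
|---|---|
| $2\delta_{\rm e}\le\Delta<\delta_{\rm n}+\delta_{\rm e}$ | $\Theta(n^{1+1/2^{k-1}})$, as with no crowd |
| $\delta_{\rm n}+\delta_{\rm e}\le\Delta<\min\{\delta_{\rm n}+2\delta_{\rm e},2\delta_{\rm n}\}$ | $\Omega(n\,\alpha_{2k+3}(n))$ and $O(n\log n)$; also $O(n\,\alpha_r(n))$ if $6r+54\le k$ |
| $\delta_{\rm n}+2\delta_{\rm e}\le\Delta<2\delta_{\rm n}$ | $\Theta(n)$ |
| $\Delta\ge2\delta_{\rm n}$ | none [3] |

After defining the model (Section 3), we make the following contributions.

- We sort with error $\delta_{\rm n}+2\delta_{\rm e}$ using at most $32n$ expert comparisons. The algorithm knows neither the thresholds nor any parameter of the input (Sections 4.1 and 4.2).
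- We attain error $\delta_{\rm n}+\delta_{\rm e}$ with a single batch of $O(n\log n)$ expert comparisons. For any smaller error, a single batch must have quadratic size (Sections 4.3 and 4.4).
- We prove the lower bounds in the table. In particular, the term $2\delta_{\rm e}$ in our linear algorithm is optimal whenever $\delta_{\rm n}\ge2\delta_{\rm e}$ (Section 4.4).
- Using randomization, we reduce the naïve comparisons to $O(n\log n)$, at error $\delta_{\rm n}+4\delta_{\rm e}$, for answers fixed in advance. In that setting, two classes of workers are nearly optimal among any number of well-separated classes (Section 5).

## 2. RELATED WORK

Ajtai et al. [3] studied a single class of workers with threshold $\delta$. They showed that the best possible error is $2\delta$. For fixed $k\ge2$, they proved that deterministic sorting with error $k\delta$ takes $\Theta(n^{1+1/2^{k-1}})$ comparisons; the case $k=2$ also follows from Shen et al. [14]. We use this upper bound, their description of error by short paths, and their adversary. With randomization, quicksort attains error $2\delta$ with an expected $O(n\log n)$ comparisons for answers fixed in advance [1], and $O(n\log^2n)$ comparisons give error $O(\delta)$ with high probability for adaptive answers [15].

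The two-class model is due to Anagnostopoulos et al. [5], who left more classes for future work. For the maximum alone, error $\delta_{\rm n}+2\delta_{\rm e}$ is easy to obtain, because the crowd can supply $O(\log n)$ candidates of which one is within $\delta_{\rm n}$ of the maximum [3, Lemma 3.4]. Repeating this $n$ times does not give a linear bound for sorting. A theorem of Afek et al. [2] on pairs of tournaments implies that error $\delta_{\rm n}+\delta_{\rm e}$ is attainable when *both* classes compare all pairs.

The closest works on sorting with two sources seek the exact order and assume an infallible expert. Bai and Coester [6] use $O(\sum_i\log(\eta_i+2))$ expert comparisons, where $\eta_i$ counts the wrong cheap answers involving element $i$. Vitercik et al. [16] bound the number of expert verifications by the number of certain ambiguous crowd answers. Exact sorting needs $\Omega(n\log n)$ expert comparisons when all elements are close, so no such bound is linear on all inputs. In Section 5 we borrow from [6] the idea of searching with cheap comparisons and then verifying the outcome.

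We also use tools from other areas. The sets of vertices that form a directed triangle with a given arc appear in tournament coloring [10]. Median orders of tournaments are discussed in [9]. Our inverse-Ackermann upper bound adapts the shortcutting technique of [4, 7]. Our search for a scale with few edges is in the spirit of lower bounds for bounded-depth circuits [8, 12, 13].

## 3. MODELING SORTING WITH EXPERTS

### 3.1 Workers and Error

The input is a set $L$ of $n$ elements with unknown real values $v(\cdot)$. The thresholds satisfy $0\le\delta_{\rm e}<\delta_{\rm n}$. We write $x\to_{\rm n}y$ or $x\to_{\rm e}y$ if a naïve worker or an expert says that $x$ *beats* $y$. The only constraints on the answers are

$$x\to_{\rm n}y\ \Rightarrow\ v(y)\le v(x)+\delta_{\rm n},\qquad x\to_{\rm e}y\ \Rightarrow\ v(y)\le v(x)+\delta_{\rm e}.$$

As in the analysis of [5], there are no residual errors above the thresholds. Answers may be chosen adaptively unless we say that they are *fixed in advance*, that is, independent of the algorithm's coins and questions. Our algorithms store the answers and never ask one class the same question twice.

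A list has *error* at most $\Delta$ if $v(y)\le v(x)+\Delta$ whenever $x$ precedes $y$. An algorithm has error $\Delta$ if its output always has error at most $\Delta$. We require this of randomized algorithms too.

### 3.2 Cost Model

Let $E_\Delta(n)$ be the least worst-case number of expert comparisons of a deterministic sorting algorithm with error $\Delta$, when naïve comparisons are free. Such an algorithm may begin by obtaining the whole *naïve tournament* on $L$. In Section 5 we also charge for naïve comparisons.

We use the hierarchy $F_0(j)=j+1$ and $F_{r+1}(j)=F_r^{(j+1)}(j)$, where the superscript denotes iteration. These functions increase in $j$ and are nondecreasing in $r$. They satisfy $F_r(j)>j$ and $F_2(j)\ge2^j$. Let $\alpha_r(n)=\min\{j\ge 0:F_r(j)\ge n\}$. Every $\alpha_r$ tends to infinity, with $\alpha_2(n)=\Theta(\log n)$ and $\alpha_3(n)=\Theta(\log^*n)$.

### 3.3 Pivot Trees

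The following standard fact also underlies the filter of [5].

**LEMMA 1.** *In a tournament, at most $2d+1$ elements have at most $d$ losses each. The same holds for wins.*

PROOF. Among $t$ such elements, the average number of losses to one another is $(t-1)/2$. □

A *pivot tree* of a tournament on $m$ elements has a pivot $p$ at its root. Its upper subtree is built recursively on the elements that beat $p$, and its lower subtree on those that $p$ beats. We require both sets to have size at most $7m/8$.

**LEMMA 2.** *Every tournament has a pivot tree, of depth $O(\log m)$. For answers fixed in advance, one can be built with an expected $O(m\log m)$ comparisons.*

PROOF. An unsuitable pivot has fewer than $m/8-1$ wins or fewer than $m/8-1$ losses. By Lemma 1, at least half of the elements are suitable. At each node we try random pivots until one succeeds. □

## 4. SORTING WITH FEW EXPERT COMPARISONS

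In this section we prove our main result.

**THEOREM 1.** *Fix $0<\delta_{\rm e}<\delta_{\rm n}$ and $\Delta\ge2\delta_{\rm e}$, and let $k=\lfloor\Delta/\delta_{\rm e}\rfloor$.*

*(a) If $\Delta<\delta_{\rm n}+\delta_{\rm e}$, then $E_\Delta(n)=\Theta(n^{1+1/2^{k-1}})$.*

*(b) If $\delta_{\rm n}+\delta_{\rm e}\le\Delta<\min\{\delta_{\rm n}+2\delta_{\rm e},2\delta_{\rm n}\}$, then $E_\Delta(n)$ is $\Omega(n\,\alpha_{2k+3}(n))$ and $O(n\log n)$. It is also $O(n\,\alpha_r(n))$ for every integer $r\ge1$ with $6r+54\le k$.*

*(c) If $\delta_{\rm n}+2\delta_{\rm e}\le\Delta<2\delta_{\rm n}$, then $\lfloor n/3\rfloor\le E_\Delta(n)\le32n$.*

*(d) If $\Delta\ge2\delta_{\rm n}$, then $E_\Delta(n)=0$.*

*For $n\ge3$, no algorithm has error below $2\delta_{\rm e}$.*

Part (d) and the upper bound in (a) are the results of [3] quoted in Section 2. The other upper bounds follow from Theorems 2–4. The lower bounds follow from Lemmas 6 and 7 and Theorem 5.

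### 4.1 A Linear Number of Expert Comparisons

Splitting a set around a pivot $p$ with naïve comparisons can create error $2\delta_{\rm n}$, through a pair $x\to_{\rm n}p\to_{\rm n}y$. This is a danger only if $y\to_{\rm n}x$, so experts need to check only the elements that lie in a directed triangle with $p$. We choose two pivots so that a constant fraction of the checked elements can be placed for good.

A *triangle* always means a directed triangle of the naïve tournament on the current set $S$. Let $Z(p)$ be the set of elements other than $p$ that lie in a triangle with $p$.

**Algorithm 1: TriangleSort($S$)**

*Input:* A set $S$ with its naïve tournament. *Output:* A list of $S$.

1. If $S$ has no triangle, return the order given by the naïve tournament.
2. Choose an arc $b\to_{\rm n}a$ that lies in the largest number of triangles. Let $D=\{z\in S:a\to_{\rm n}z\to_{\rm n}b\}$ and $Z=Z(a)\cup Z(b)$.
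3. For each $p\in\{a,b\}$ and each $z\ne p$, call $z$ *above* $p$ if it beats $p$, and *below* $p$ otherwise. Ask an expert if $z\in Z$, and use the naïve answer if $z\notin Z$. By convention, $a$ is below $a$ and $b$ is above $b$.
4. Let $A$ consist of the elements above $a$, let $M$ consist of those below $a$ and above $b$, and let $B$ consist of those below both.
5. Return the concatenation
$$\text{TriangleSort}(A\setminus D),\quad A\cap D,\quad M,\quad B\cap D,\quad \text{TriangleSort}(B\setminus D),$$
with each of the three middle sets in any order.

### 4.2 Analysis of the Algorithm

Note that $Z$ contains $a$, $b$ and $D$. The key fact is that $Z$ is not much larger than $D$.

**LEMMA 3.** *If every arc lies in at most $t$ triangles, then $|Z(p)|\le8t$ for every $p$.*

PROOF. Let $Z^+=\{z\in Z(p):p\to_{\rm n}z\}$. Fix $z\in Z^+$ and a triangle $p\to_{\rm n}z\to_{\rm n}w\to_{\rm n}p$. Consider any $c\in Z^+$ with $c\to_{\rm n}z$.

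If $w\to_{\rm n}c$, then $c$ forms a triangle with the arc $z\to_{\rm n}w$. If $c\to_{\rm n}w$, then $c$ forms a triangle with the arc $w\to_{\rm n}p$. Both arcs already lie in the triangle $pzw$, so there are at most $2t-2$ such elements $c$.

Lemma 1, applied to the tournament on $Z^+$, gives $|Z^+|\le4t$. Reversing all arcs gives the same bound for $Z(p)\setminus Z^+$. □

**LEMMA 4.** *Let $p\in\{a,b\}$ and $x\ne y$. Then $v(y)\le v(x)+\delta_{\rm n}+\delta_{\rm e}$ in each of the following cases:*

*(i) $x$ is above $p$, and either $y$ is below $p$ or $p\to_{\rm n}y$;*

*(ii) $y$ is below $p$ and $x\to_{\rm n}p$.*

PROOF. In case (i) we have $v(y)\le v(p)+\delta_{\rm n}$. If $x\in Z$, then $v(p)\le v(x)+\delta_{\rm e}$ and we are done.

Suppose that $x\notin Z$, so that $x\to_{\rm n}p$. If $p\to_{\rm n}y$, then $x\to_{\rm n}y$, because $x$ is in no triangle with $p$. Otherwise $y$ is below $p$ and belongs to $Z$. Hence $v(y)\le v(p)+\delta_{\rm e}\le v(x)+\delta_{\rm n}+\delta_{\rm e}$.

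Case (ii) is symmetric. □

**THEOREM 2.** *For all $0\le\delta_{\rm e}<\delta_{\rm n}$, Algorithm 1 has error $\delta_{\rm n}+2\delta_{\rm e}$. It uses $\binom n2$ naïve comparisons and at most $32n$ expert comparisons, and runs in polynomial time.*

PROOF. *Correctness.* Let $x$ precede $y$. If they go to the same recursive call, we use induction; in the base case $x\to_{\rm n}y$. The other possibilities are as follows.

- If $x\in A$ and $y\in(A\cap D)\cup M\cup B$, apply Lemma 4(i) with $p=a$.
- If $x\in M$ and $y\in B$, apply Lemma 4(i) with $p=b$.
- If $x\in B\cap D$ and $y\in B$, apply Lemma 4(ii) with $p=b$.
- Finally, let $x,y\in M$. An element $z\in M\setminus Z$ would satisfy $a\to_{\rm n}z\to_{\rm n}b$ and so belong to $D\subseteq Z$. Hence $M\subseteq Z$. Since $b\to_{\rm n}a$,
$$v(y)\le v(a)+\delta_{\rm e}\le v(b)+\delta_{\rm n}+\delta_{\rm e}\le v(x)+\delta_{\rm n}+2\delta_{\rm e}.$$

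*Cost.* By Lemma 3, a call makes at most $2|Z|\le32|D|$ expert comparisons. The elements of $D$ enter no further call, so the sets $D$ of different calls are disjoint. □

### 4.3 Reaching Error $\delta_{\rm n}+\delta_{\rm e}$

For a slightly smaller error, it suffices to have the experts repeat the comparisons of a naïve pivot tree. This can be done offline, in one batch.

**THEOREM 3.** *Given the naïve tournament, a single batch of $O(n\log n)$ expert comparisons suffices to sort deterministically with error $\delta_{\rm n}+\delta_{\rm e}$.*

PROOF. Build a naïve pivot tree, and ask the experts to compare every element with all of its ancestors.

We order a subset $X$ of the subtree of a pivot $p$ as follows, starting with $X=L$ at the root. Split $X\setminus\{p\}$ into $X^{++},X^{+-},X^{-+},X^{--}$. The first sign is $+$ if the element beats $p$ according to the expert, and the second is $+$ if it does so according to the naïve worker. Output

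$$X^{++},\quad X^{+-},\quad X\cap\{p\},\quad X^{-+},\quad X^{--}.$$

Order $X^{++}$ recursively in the upper subtree, $X^{--}$ recursively in the lower subtree, and the other sets arbitrarily.

Let $x$ precede $y$, where the two are not in the same recursive call. Then $y\notin X^{++}$ and $x\notin X^{--}$. If $x\in X^{-+}$, then $v(y)\le v(p)+\delta_{\rm e}$ and $v(p)\le v(x)+\delta_{\rm n}$. Otherwise $v(y)\le v(p)+\delta_{\rm n}$ and $v(p)\le v(x)+\delta_{\rm e}$. □

If the experts are much more precise than the crowd and can be asked adaptively, the cost at this error becomes almost linear. The proof of the next theorem is deferred to Appendix A.1. Its algorithm computes a minimum feedback arc set, so we bound only its comparisons and not its running time.

**THEOREM 4.** *For every fixed integer $r\ge1$, given the naïve tournament, $O(n\,\alpha_r(n))$ expert comparisons suffice to sort deterministically with error $\max\{\delta_{\rm n}+\delta_{\rm e},(6r+54)\delta_{\rm e}\}$.*

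### 4.4 Lower Bounds

When all values are equal, any answers are allowed. Our adversaries use this freedom, and they repeat their answer if a question is repeated. The *answer graph* has an arc from the winner to the loser of each comparison. The length of the arc is the threshold of the worker. The next lemma is a weighted form of an observation in [3].

**LEMMA 5.** *If an algorithm with error $\Delta$ outputs $x$ before $y$, then its answer graph has a path from $x$ to $y$ of length at most $\Delta$.*

PROOF. Set $v(z)=\min\{\operatorname{dist}(x,z),\Delta+1\}$. All the answers received are allowed for these values, so the same execution can occur. Its output must satisfy $v(y)\le v(x)+\Delta=\Delta$. □

**LEMMA 6.** *Error below $2\delta_{\rm n}$ requires $\lfloor n/3\rfloor$ expert comparisons. For $n\ge3$, error below $2\delta_{\rm e}$ is impossible.*

PROOF. Divide $L$ into a sequence of $\lfloor n/3\rfloor$ triples and at most two singletons. All workers answer cyclically inside each triple and prefer earlier groups to later ones. A path between two members of a triple cannot leave the triple.

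In each triple, the output places some element before one that beats it. The path given by Lemma 5 for this pair has at least two arcs, so its length is at least $2\delta_{\rm e}$. If its length is below $2\delta_{\rm n}$, it uses an expert comparison inside the triple. □

**LEMMA 7.** *Let $\delta_{\rm e}>0$, $2\delta_{\rm e}\le\Delta<\delta_{\rm n}+\delta_{\rm e}$ and $k=\lfloor\Delta/\delta_{\rm e}\rfloor$. Then $E_\Delta(n)=\Omega(n^{1+1/2^{k-1}})$. A deterministic algorithm with a single expert batch needs at least $\lfloor n/3\rfloor^2$ expert comparisons.*

PROOF. Split $L$ into three nearly equal parts that beat one another cyclically in the naïve tournament. A path of length at most $\Delta$ is either a single naïve arc or consists of at most $k$ expert arcs.

Following [3, 14], the expert always prefers the element with fewer expert wins so far. Let $E$ be the maximum of $n$ and the number of expert comparisons. After its first $t$ wins, an element beats only elements that have at least $t$ wins, and there are at most $E/t$ of these. Take $t=\lceil\sqrt{E/|X|}\rceil$. Then a nonempty set $X$, together with all the elements that its members beat in expert comparisons, has size at most

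$$|X|+t|X|+E/t\le4\sqrt{E|X|}.$$

Let $x$ be the first element of the output with at most $12E/n$ expert wins. At most $n/12$ elements precede it. Thus, for large $n$, at least $n/5$ later elements beat $x$ in the naïve tournament. By Lemma 5, $x$ reaches all of them within $k$ expert arcs.

Let $n_i$ count the elements reached from $x$ within $i$ expert arcs. Then $n_1/(16E)\le1/n$ and $n_{i+1}/(16E)\le\sqrt{n_i/(16E)}$. Therefore $n/5\le n_k\le16E\,n^{-1/2^{k-1}}$, which proves the first claim.

For the second claim, take $\lfloor n/3\rfloor$ elements from each part and consider the $\lfloor n/3\rfloor^3$ triples with one element in each part. A pair lies in at most $\lfloor n/3\rfloor$ of these triples. So if the batch is smaller than claimed, some triple contains no pair from it. Let the expert follow a linear order in which this triple is consecutive. No expert path joins two of its members, and their naïve arcs form a cycle. This contradicts Lemma 5. □

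We now show that the error of Algorithm 1 cannot be improved.

**THEOREM 5.** *Fix $\delta_{\rm e}>0$ and $2\delta_{\rm e}\le\Delta<\min\{\delta_{\rm n}+2\delta_{\rm e},2\delta_{\rm n}\}$, and let $k=\lfloor\Delta/\delta_{\rm e}\rfloor$. There are answers, fixed in advance, on which every algorithm with error $\Delta$ makes $\Omega(n\,\alpha_{2k+3}(n))$ expert comparisons.*

The idea is that a sparse set of expert comparisons must neglect some scale. We design a crowd that has, at every scale, triangles that comparisons at other scales cannot resolve.

Identify $L$ with $\{0,\dots,n-1\}$. Let $s_0=1$ and $s_{j+1}=2^{100s_j}$. A *$j$-block* is an integer interval $[is_j,(i+1)s_j)$. The *level* of a pair of elements is the least $j$ for which they lie in a common $j$-block. We need two lemmas, whose proofs are in Appendices A.2 and A.3.

**LEMMA 8.** *Let $d\ge1$ be an integer, $j_0=16kd+200$ and $n\ge F_{2k+3}(j_0)$. Let $G$ be a graph on $L$ with at most $dn$ edges. Then for some $j\ge j_0$ there is a $(j+1)$-block $B\subseteq L$ in which at least half of the elements are* local. *Here $x$ is local if it has degree at most $16d$ in $G$, and every path of at most $k$ edges from $x$ inside $B$ stays in the $j$-block of $x$.*

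**LEMMA 9.** *Let $s$ be a power of two, $m=2^{100s}/s$ and $w\ge1$. Let $\mathcal N$ be the family of subsets of $\{0,\dots,s-1\}$ of size at most $w$. One can assign a* pattern *$\chi(P,Q)\in\mathcal N^2$ to each pair $1\le P<Q\le m$ so that the following holds. For every set $I$ of at least $m/2$ indices, and every choice of sets $N_P\in\mathcal N$ for $P\in I$, more than $s^2m^2$ triples $P<R<Q$ in $I$ satisfy*

$$\chi(P,Q)=(N_P,N_Q),\qquad\chi(P,R)=\chi(R,Q)=(\emptyset,\emptyset).\tag{1}$$

PROOF OF THEOREM 5. Let $d\ge1$ be any integer with $16kd+200<\alpha_{2k+3}(n)$, and put $w=16d+1$. We force more than $dn$ expert comparisons.

*The answers.* The expert always prefers the smaller index. For each $j$, fix patterns from Lemma 9 with $s=s_j$. Consider a pair $x<y$ of level $j+1$. Suppose that they lie in the $P$-th and $Q$-th $j$-blocks of their common $(j+1)$-block, and let $\chi(P,Q)=(X,Y)$. If the offset of $x$ in its $j$-block belongs to $X$, and the offset of $y$ belongs to $Y$, the naïve answer is $y\to_{\rm n}x$. We call such an arc *reversed*. Otherwise the answer is $x\to_{\rm n}y$.

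Any element outside a given block has at most $w$ reversed arcs to or from that block. Indeed, all these pairs have the same level and are governed by one pattern.

*Finding a triangle.* Suppose that the graph $G$ of expert comparisons has at most $dn$ edges. Take $j$ and $B$ from Lemma 8, and write $s=s_j$ and $m=s_{j+1}/s_j$. At least $m/2$ of the $j$-blocks in $B$ contain a local element. Choose one as the representative of each such block $P$. All its $G$-neighbors in $B$ lie in block $P$. Let $N_P$ consist of the offsets of the representative and of these neighbors, so that $|N_P|\le w$.

Call two representatives *linked* if one of them has a $G$-neighbor outside $B$ that is joined to the other by a reversed arc. There are at most $mw^2$ linked pairs. Since $w\le j\le s$, they lie in at most $s^2m^2$ triples. By Lemma 9, some $P<R<Q$ satisfy (1) and have representatives $x,y,z$ of which no two are linked. By (1),

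$$x\to_{\rm n}y\to_{\rm n}z\to_{\rm n}x.$$

*The triangle cannot be ordered.* The output places $p$ before $q$ for some $(p,q)\in\{(y,x),(z,y),(x,z)\}$. Lemma 5 gives a path from $p$ to $q$ of length at most $\Delta$. It is not a single naïve arc, because $q\to_{\rm n}p$. By the bound on $\Delta$, three cases remain.

- The path consists of at most $k$ expert arcs. Then its indices increase, so it stays in $B$. This contradicts the locality of $p$.
- The path is $p\to_{\rm e}h\to_{\rm n}q$. If $h\in B$, then (1) gives $q\to_{\rm n}h$, a contradiction. Otherwise $h$ lies after $B$. Then $h\to_{\rm n}q$ is reversed, so $p$ and $q$ are linked.
- The path is $p\to_{\rm n}h\to_{\rm e}q$. If $h\in B$, then (1) gives $h\to_{\rm n}p$, a contradiction. Otherwise $h$ lies before $B$. Then $p\to_{\rm n}h$ is reversed, so $p$ and $q$ are linked.

Every case is impossible. □

## 5. SAVING NAÏVE COMPARISONS

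So far we have asked the crowd about all pairs. We now show that $O(n\log n)$ naïve comparisons suffice, at a small loss in error. We use the ordinary merge of two lists: an expert compares their first remaining elements, and we output the winner.

**LEMMA 10.** *Merging two lists of error at most $\Delta$ gives a list of error at most $\Delta+\delta_{\rm e}$.*

PROOF. Suppose that $x$ is output before an element $y$ of the other list. Then $x$ beat an element $y'$ that equals $y$ or precedes it in that list. Hence $v(y)\le v(y')+\Delta\le v(x)+\Delta+\delta_{\rm e}$. □

**THEOREM 6.** *(a) If $\delta_{\rm e}=0$, a deterministic algorithm sorts with error $\delta_{\rm n}$ using at most $n\lceil\log_2n\rceil$ naïve and $3n$ expert comparisons.*

*(b) For all $0\le\delta_{\rm e}<\delta_{\rm n}$, a randomized algorithm sorts with error $\delta_{\rm n}+4\delta_{\rm e}$. For answers fixed in advance, it uses an expected $O(n\log n)$ naïve and $O(n)$ expert comparisons.*

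PROOF. (a) We maintain a chain $c_1,c_2,\dots$ of nonincreasing value. For each new element $x$, naïve binary search finds a position with $c_i\to_{\rm n}x\to_{\rm n}c_{i+1}$. At the ends of the chain we omit all conditions on the missing neighbor. If $x\to_{\rm e}c_i$, attach $x$ to $c_i$ as a *high* element. Otherwise, if $c_{i+1}\to_{\rm e}x$, attach $x$ to $c_{i+1}$ as a *low* element. Otherwise insert $x$ into the chain.

The high elements of $c$ have values in $[v(c),v(c)+\delta_{\rm n}]$, and its low elements have values in $[v(c)-\delta_{\rm n},v(c)]$. So the chain, with each high element placed next to its chain element, has error at most $\delta_{\rm n}$. So does the list of low elements in chain order. We merge the two lists. Each element accounts for at most three expert comparisons.

(b) Build a naïve pivot tree, but stop at sets of size at most $\beta=\max\{16,\lceil\log_2n\rceil\}$. Call these sets *bags*. Splitting $m>\beta$ elements leaves at least $m/8-1>\beta/16$ on each side, so there are $O(n/\beta)$ pivots. Build an expert pivot tree on the pivots, with an expected $O(n)$ comparisons. Reading it from the upper side to the lower gives an order $\pi$ of error at most $2\delta_{\rm e}$.

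A *ceiling* of a bag is a pivot whose lower subtree in the naïve tree contains the bag. For each bag that has a ceiling, let $c$ be its last ceiling in $\pi$, and have the experts compare every member of the bag with $c$. Remove the members that beat $c$ and attach them to $c$. We form two lists.

The first list contains the pivots in the order $\pi$, each with its attached elements. The group of $c$ has values in $[v(c)-\delta_{\rm e},v(c)+\delta_{\rm n}]$. Hence this list has error at most $\delta_{\rm n}+3\delta_{\rm e}$.

The second list contains what remains of the bags, from the uppermost to the lowest, each sorted by Algorithm 1. This takes at most $\beta n$ naïve and $32n$ expert comparisons. Let $x$ be in an earlier bag than $y$, and let $q$ be the pivot that separates them. Then $x\to_{\rm n}q$, and $q$ is a ceiling of the bag of $y$. If $c$ is the last ceiling of that bag, then

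$$v(y)\le v(c)+\delta_{\rm e}\le v(q)+3\delta_{\rm e}\le v(x)+\delta_{\rm n}+3\delta_{\rm e}.$$

Merging the two lists completes the proof. □

These bounds extend to any number of classes of workers.

**COROLLARY 1.** *Consider classes with thresholds $\delta_1>\dots>\delta_h\ge0$ and prices $c_1\le\dots\le c_h$ per comparison. Suppose that each threshold is at most $\eta$ times the previous one, and that the answers are fixed in advance. Given $\Delta\ge2\delta_h$, let $i$ be the first class with $\delta_i\le\Delta$, and $j$ the first with $2\delta_j\le\Delta$. Sorting with error $\Delta$ has worst-case expected cost $\Omega(c_in\log n+c_jn)$. Classes $i$ and $j$ alone attain error $(1+4\eta)\Delta$ at expected cost $O(c_in\log n+c_jn)$.*

PROOF. If $i=j$, a pivot tree of that class gives error $2\delta_i\le\Delta$. Otherwise Theorem 6(b) gives error $\delta_i+4\delta_j\le(1+4\eta)\Delta$.

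Lemma 5 holds for any number of classes. Let the classes before $i$ follow a fixed order, and let all others follow one uniformly random order. The arcs of the former are longer than $\Delta$, so the output must be the random order. This takes an expected $\Omega(n\log n)$ comparisons of price at least $c_i$. In the instance of Lemma 6, each triple needs an arc of length at most $\Delta/2$, whose price is at least $c_j$. The larger of the two bounds is at least half their sum. □

For two classes with prices $c_{\rm n}\le c_{\rm e}$ and $\delta_{\rm n}+4\delta_{\rm e}\le\Delta<2\delta_{\rm n}$, the same proof has no loss in error. For answers fixed in advance, the optimal expected cost is then $\Theta(c_{\rm n}n\log n+c_{\rm e}n)$.

## 6. CONCLUSIONS

We determined, for deterministic sorting in the threshold model, the accuracies at which the crowd can take over the experts' work. Below error $\delta_{\rm n}+\delta_{\rm e}$ it saves only a constant factor. From that error on, the experts' work is at most $O(n\log n)$, and it becomes $O(n)$ exactly at $\min\{\delta_{\rm n}+2\delta_{\rm e},2\delta_{\rm n}\}$. None of this requires the values to be well spread.

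Several questions remain. The bounds in Theorem 1(b) do not match, although for large $k$ both lie at level $\Theta(k)$ of the Ackermann hierarchy. We do not know whether error $\delta_{\rm n}+2\delta_{\rm e}$ is attainable with $O(n\log n)$ naïve and $O(n)$ expert comparisons at once when $\delta_{\rm e}>0$. Finally, our lower bounds concern algorithms that never exceed their error, and allowing a small probability of failure may move the transitions.

## APPENDIX

## A. MISSING PROOFS

### A.1 Proof of Theorem 4

We describe one round on a set of $m\ge2$ elements. It makes $O(m\,\alpha_r(m))$ expert comparisons and places a constant fraction of the elements for good. Let $K=2r+18$.

Let $x_1,\dots,x_m$ be a *median order*, that is, an order that minimizes the number of naïve arcs pointing backward. We identify elements with their positions. An *inversion* is an interval $[i,i']$ for which we have received the answer $x_{i'}\to_{\rm e}x_i$. Its length is $i'-i$.

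A *star* with center $h$ is a set whose values are all known to lie in $[v(h)-2\delta_{\rm e},v(h)+\delta_{\rm n}]$, or are all known to lie in $[v(h)-\delta_{\rm n},v(h)+2\delta_{\rm e}]$. A singleton is a star centered at its element. We first show that a long inversion yields a large star.

**LEMMA 11.** *Given an inversion of length $\ell$, at most $\ell$ expert comparisons find a star of at least $\ell/64$ elements inside it.*

PROOF. Let the inversion be $[i,i']$, and compare its interior elements with $x_i$. Let $U$ consist of the elements of the interval that beat $x_i$ according to the experts, and let $V$ be the rest. Then $x_{i'}\in U$ and $x_i\in V$, and $v(y)\le v(u)+2\delta_{\rm e}$ for all $y\in V$ and $u\in U$.

Thus $\{u\in U:y\to_{\rm n}u\}$ is a star with center $y$ for each $y\in V$. Likewise, $\{y\in V:y\to_{\rm n}u\}$ is a star with center $u$ for each $u\in U$. Let $s$ be the size of the largest of these stars, and let $q=\lfloor(\ell+1)/2\rfloor\ge\ell/2$. There are at most $s\min\{|U|,|V|\}\le sq$ naïve arcs from $V$ to $U$. If $s\ge q/4$ we are done, so assume that $s<q/4$.

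In the naïve tournament, $x_i$ beats at least half of the next $q-1$ elements, since otherwise moving it past them would improve the order. At most $s$ of the elements that it beats lie in $U$. Counting $x_i$ itself, $V$ therefore contains at least $q/2-s\ge q/4$ of the first $q$ elements of the interval. By symmetry, $U$ contains at least $q/4$ of the last $q$.

Hence there are at least $q^2/16$ pairs in which a member of $V$ precedes a member of $U$. Moving $U$ ahead of $V$ within the interval, while keeping the order inside each set, reverses exactly the pairs of this kind. By minimality, at least half of them are naïve arcs from $V$ to $U$. So $sq\ge q^2/32$, and $s\ge\ell/64$. □

Next we certify the median order at all distances beyond those of nearby inversions.

**LEMMA 12.** *With $O(m\,\alpha_r(m))$ expert comparisons, one can assign to each position $i$ an interval $W_i\ni i$, its* window, *such that:*

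*(i) if $i<i'$ and their windows are disjoint, then $v(x_{i'})\le v(x_i)+K\delta_{\rm e}$;*

*(ii) either $|W_i|\le17$, or $W_i$ contains an inversion of length at least $|W_i|/34$.*

PROOF. Let $a=\alpha_r(m)$. We call the nonnegative integers *scales*. From scale $j$, allow a *jump* to $F_g^{(t)}(j)$ for every $0\le g<r$ and $1\le t\le j+2a+1$.

Any scale $j'$ with $j\le j'\le m$ can be reached from $j$ in at most $r$ jumps. For $g=r-1,\dots,0$ in turn, apply $F_g$ as many times as possible without passing $j'$. The first of these moves has $t\le2a+1$, because $F_{r-1}^{(2a+1)}(j)\ge F_r(a)\ge m$. Each later move starts at a scale $c$ with $F_{g+1}(c)>j'$, so it has $t\le c$. The last move ends at $j'$.

Let $\operatorname{next}_j(p)$ be the second multiple of $2^j$ after $p$, and $\operatorname{prev}_j(p)$ the second one before $p$. Their distances from $p$ lie in $(2^j,2^{j+1}]$. We skip all comparisons with positions outside $[1,m]$.

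*First stage.* For every $j$ and every multiple $p$ of $2^j$ in $[1,m]$, compare $p$ with $p+2^j$. For each jump from $j$ to $j'$, also compare $p$ with $\operatorname{next}_{j'}(p)$ and $\operatorname{prev}_{j'}(p)$. The number of comparisons is at most

$$\sum_{j\ge0}\frac m{2^j}\bigl(1+2r(j+2a+1)\bigr)=O(ma).$$

Say that scale $j$ is *spoiled at $i$* if a known inversion of length at least $2^j$ lies inside $[i-16\cdot2^j,\,i+16\cdot2^j]$. Let $\lambda(i)$ be one more than the largest scale spoiled at $i$, or $0$ if there is none. This value can only grow as we learn more inversions.

*Second stage.* For each $i$ in turn, put $j=\lambda(i)$ and compare $i$ with $\operatorname{next}_j(i)$ and $\operatorname{prev}_j(i)$. If either answer is an inversion, repeat with the new value of $\lambda(i)$. Let $\mu(i)$ be the scale at which the test succeeds. No scale $j\ge\mu(i)$ is spoiled at $i$ by an answer from the first stage.

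A failure at scale $j$ requires $2^j<m$, and it spoils scale $j$ at all positions within distance $2^j$. So there are at most $2m/2^j$ failures at that scale, and the stage makes $O(m)$ comparisons.

Using the final values of $\lambda$, define

$$W_i=[i-8\cdot2^{\lambda(i)},\ i+8\cdot2^{\lambda(i)}]\cap[1,m].$$

If $\lambda(i)=0$, then $|W_i|\le17$. Otherwise $W_i$ contains an inversion that spoils scale $\lambda(i)-1$, and $|W_i|\le34\cdot2^{\lambda(i)-1}$. This proves (ii).

For (i), choose $j$ with $8\cdot2^j<i'-i\le16\cdot2^j$. Since the windows are disjoint, $j\ge\lambda(i)\ge\mu(i)$, and likewise for $i'$. Move from $i$ to $\operatorname{next}_{\mu(i)}(i)$, and then follow at most $r$ jumps up to scale $j$, applying $\operatorname{next}$ at each new scale. We end at a multiple $p$ of $2^j$ with $i<p<i+4\cdot2^j$.

The first step was confirmed in the second stage. A jump to scale $l$ uses a first-stage comparison of length more than $2^l$, within distance $4\cdot2^l$ of $i$. As $l\ge\mu(i)$, it is not an inversion. So an expert path of at most $r+1$ arcs leads from $i$ to $p$.

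By symmetry, such a path leads to $i'$ from a multiple $p'$ of $2^j$ with $i'-4\cdot2^j<p'<i'$. We have $p<p'$, and at most 16 first-stage comparisons of length $2^j$ join them. These lie within distance $16\cdot2^j$ of $i$, so they are not inversions either. The whole path has at most $2(r+1)+16=K$ arcs. □

PROOF OF THEOREM 4. *Segments and stars.* Compute the windows of Lemma 12, and partition the positions into consecutive segments $B_1,B_2,\dots$ as follows. If $B_s$ starts at position $c$, it ends at the farthest right endpoint of a window that contains $c$. No window contains two starting positions, so each window meets at most two consecutive segments. In particular, positions whose segment indices differ by at least three have disjoint windows.

The window that defines $B_s$ contains $B_s$ and lies in $B_{s-1}\cup B_s$, where $B_0=\emptyset$. Lemmas 11 and 12(ii) give a star $Y_s\subseteq B_{s-1}\cup B_s$ with $|Y_s|\ge|B_s|/2176$; if the window has at most 17 positions, we take a singleton. Finding all these stars takes at most $2m$ comparisons.

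*Cells.* Let $h_g$ be the first element of $B_{3g}$. Declare $x\in B_s$ to be above $h_g$ if $3g\ge s+3$, and below $h_g$ if $3g\le s-3$. For the at most two remaining values of $g$, ask an expert, counting $h_g$ as below itself. Put $x$ in the cell $Q_g$, where $g$ is the largest index for which $x$ is below $h_g$, or $0$ if there is none.

If $x\in Q_g$ and $y\in Q_{g'}$ with $g<g'$, then Lemma 12(i) gives

$$v(y)\le v(h_{g'})+K\delta_{\rm e}\le v(h_{g+1})+2K\delta_{\rm e}\le v(x)+3K\delta_{\rm e}.$$

We therefore output the cells in order.

The cell $Q_g$ meets only segments with indices from $3g-2$ to $3g+5$, so it meets at most nine of the stars. For each cell $Q$, choose a star $Y$ that maximizes $|Y\cap Q|$. These intersections have total size at least $\frac19\sum_s|Y_s|\ge m/20000$.

*Inside a cell.* Have the experts compare the members of $Q$ with the center $h$ of $Y$. Let $Q^+$ consist of those that beat $h$, and let $Q^-$ be the rest. Output

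$$Q^+\setminus Y,\quad Q^+\cap Y,\quad Q^-\cap Y,\quad Q^-\setminus Y,$$

sorting the first and last sets recursively and the other two arbitrarily.

Suppose that $Y$ has values in $[v(h)-2\delta_{\rm e},v(h)+\delta_{\rm n}]$. Let $x$ precede $y$, where the two are not in the same recursive call. At least one of the following cases applies.

- $x\in Q^+$ and $y\in Q^-$. Then $v(y)-v(x)\le2\delta_{\rm e}$.
- $x\in Q^+$ and $y\in Y$. Then $v(y)-v(x)\le\delta_{\rm n}+\delta_{\rm e}$.
- $x\in Y$ and $y\in Q^-$. Then $v(y)-v(x)\le3\delta_{\rm e}$.

For the other type of star, the last two bounds are exchanged. Thus the error is at most $\max\{\delta_{\rm n}+\delta_{\rm e},3K\delta_{\rm e}\}$, and $3K=6r+54$.

The recursive calls have total size at most $(1-1/20000)m$. Summing the resulting geometric series gives $O(n\,\alpha_r(n))$ expert comparisons. □

### A.2 Proof of Lemma 8

PROOF. The numbers $t_j=200s_j$ satisfy $t_0=200$ and $t_{j+1}\le2^{t_j}\le F_2(t_j)$. Hence, for $j\ge200$,

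$$js_j\le s_{j+1}\le F_2^{(j+1)}(j)=F_3(j).\tag{2}$$

Starting from $j_0$, we choose nested intervals of levels $I_0\supseteq\dots\supseteq I_k$ of the form

$$I_r=\bigl(j_r,\ F_{2(k-r)+2}(j_r)\bigr].$$

Given $I_{r-1}$, put $a=2(k-r)+2$ and $y=F_{a+1}(j_{r-1})$. By (2), $y\ge j_0s_{j_{r-1}}$. The right endpoint of $I_{r-1}$ satisfies

$$F_{a+2}(j_{r-1})\ge F_{a+1}(y)=F_a^{(y+1)}(y).$$

Thus $I_{r-1}$ contains $y+1$ disjoint intervals of the form $(i,F_a(i)]$. Let $I_r$ be one that contains the levels of the fewest edges of $G$. At most $dn/(j_0s_{j_{r-1}})$ edges have their level in $I_r$.

Call $x$ *exposed* if, for some $1\le r\le k$, its $j_{r-1}$-block contains an endpoint of an edge whose level is in $I_r$. At most $2kdn/j_0\le n/8$ elements are exposed. At most $n/8$ elements have degree above $16d$.

Set $j=j_k$. By (2),

$$s_{j+1}\le F_3(F_{2k+2}(j_0))\le F_{2k+3}(j_0)\le n.$$

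So the $(j+1)$-blocks contained in $L$ cover at least $n/2$ elements. In one of them, $B$, at least half of the elements are unexposed and have degree at most $16d$.

Consider a path of at most $k$ edges inside $B$ from such an element $x$. We claim that after $r$ edges it is still in the $j_r$-block of $x$. By induction, its $r$-th edge starts in the $j_{r-1}$-block of $x$, so the level of that edge is not in $I_r$. The level is at most $j+1$, which belongs to $I_r$. Hence the level is at most $j_r$, which proves the claim. Therefore $x$ is local. □

### A.3 Proof of Lemma 9

PROOF. Choose the patterns independently and uniformly from $\mathcal N^2$, a set of size at most $2^{2s}$. Fix $I$ and the sets $N_P$, and let $\tau=m^32^{-6s}/100$. The expected number of triples that satisfy (1) is at least $\binom{m/2}{3}2^{-6s}\ge2\tau$.

We use McDiarmid's inequality [11]: if changing any one of $N$ independent variables changes a function by at most $c$, then the function falls at least $\tau$ below its mean with probability at most $\exp(-2\tau^2/(Nc^2))$. Here $N\le m^2/2$ and $c=m$. Thus fewer than $\tau$ triples satisfy (1) with probability at most

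$$\exp\bigl(-m^22^{-12s}/2500\bigr).$$

There are at most $(2^s+1)^m\le e^{2sm}$ choices of $I$ and the sets $N_P$. Since $m=2^{100s}/s>5000\,s\,2^{12s}$, the union bound gives an assignment that works for all of them. Finally, $\tau>s^2m^2$, because $2^{94s}>100s^3$. □
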